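# Correlation between interim and final robust log-rank statistics in studies with minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies with a time-to-event endpoint are usually monitored with boundaries that presume independent increments of the log-rank numerator. After covariate-adaptive randomization the log-rank test is typically conservative, and Ye and Shao (2020) and Johnson, Gekhtman and Kuznetsova (2022) proposed robust tests that restore the nominal level at a single analysis. We ask how the robust statistics from different analyses of one study are correlated. With stratified permuted blocks and any Cox model in which the strata are prognostic, the increments are negatively correlated with the past, so boundaries based on variance fractions always inflate the Type I error. With the Pocock and Simon minimization much more can happen. Two independent binary factors can make the correlation between an interim and a final statistic arbitrarily close to −1. With two multi-level factors, every correlation matrix can be approached. This holds in a main-effects Cox model, for every bias between 1/2 and 1, and with variances nearly proportional to the numbers of events. It determines the worst-case Type I error of every one-sided boundary. We also give a covariance estimator that restores the nominal level.

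**Keywords:** minimization, covariate-adaptive randomization, group sequential design, independent increments, robust log-rank test, Type I error

## 1. Introduction

Confirmatory trials with a time-to-event endpoint often combine two design features. The treatment arms are balanced in prognostic factors, by stratified randomization or by the minimization of Taves [1] and Pocock and Simon [2]. The data are also examined at several looks, with critical values chosen to control the overall Type I error [3-6]. The standard critical values rely on the asymptotically independent increments of the log-rank numerator, which Tsiatis [7] established for simple randomization.

The effect of balancing on a single analysis is well studied. Ye and Shao [8] showed that stratified randomization makes the unstratified log-rank test conservative and corrected its variance. Johnson, Gekhtman and Kuznetsova [9] extended the correction to minimization, where it involves the asymptotic covariance matrix $Cov$ of the normalized within-stratum imbalances. They showed that the uncorrected test is valid or conservative if the maximum eigenvalue of $Cov$ is at most 1. The Markov chain theory behind this matrix is due to Hu and Zhang [10]. Zhao et al. [11] estimated it consistently and found by simulation that the eigenvalue condition can fail. Later work includes a proposed explicit form for independent factors [12] and procedures designed to avoid variance inflation [13, 14].

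Less is known about several looks. For linear models, Zhu and Hu [15] obtained Brownian limits under covariate-adaptive randomization. With censored data, however, the same patient contributes a different residual at each look. Under simple randomization, it is known that inefficient or misspecified statistics may lack independent increments, and general repairs are available once the covariance across looks is known [16-18]. To our knowledge, that covariance has not been described for the log-rank test after covariate-adaptive randomization.

Interim analyses are one of the reasons given in [9] for wanting an alternative to the re-randomization test. It is therefore natural to ask which correlations between the looks the robust test can have. In this paper we show that under minimization the answer is all of them. The cause is the feature that separates minimization from stratified randomization: it leaves random imbalances in the interactions between the factors. A single such imbalance can favor one arm at an interim look and the other arm at the final look. Our proofs do not require the numerical value of $Cov$, which is unknown.

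We consider 1:1 allocation, fixed calendar times of the looks, and the null hypothesis that treatment affects neither survival nor loss to follow-up. In Section 2 we give the notations and the joint limit of the statistics. In Section 3 we determine the direction and the range of the departure from independent increments. Section 4 gives a valid monitoring procedure and examples. A discussion follows, and the proofs are in the Appendix.

## 2. Notations and methods

### 2.1. Notations

Patients $i=1,\dots,N$ are numbered in order of entry. Their strata $Z_i$, formed by the levels of $M$ factors, are independent and identically distributed. Some combinations of levels may be empty, and we index only the strata $z$ with prevalence $w_z>0$. Put $W=\mathrm{diag}(w_z)$. A function of $z$ is *additive* if it is a sum of functions of single factors.

Let $\epsilon_i=1$ for Treatment 1 and $\epsilon_i=-1$ for Treatment 0. The vector $D_n$ of within-stratum imbalances has entries $D_n(z)=\sum_{i\le n}\epsilon_i1(Z_i=z)$.

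Let $\phi(z)$ be the 0/1 vector that marks the $M$ levels of stratum $z$, so that $\Delta_n=\sum_{i\le n}\epsilon_i\phi(Z_i)$ is the vector of marginal imbalances. Minimization with bias $p\in(1/2,1)$ and the sum of squared marginal imbalances assigns Treatment 1 to patient $n+1$ with probability
$$
\tfrac12-\left(p-\tfrac12\right)\mathrm{sgn}\{\Delta_n'\phi(Z_{n+1})\}. \tag{1}
$$

We need the limit of the imbalances over the whole enrollment period.

**Condition A.** The process $N^{-1/2}D_{\lfloor Ns\rfloor}$, $0\le s\le1$, converges weakly in $D[0,1]$ to a centered Brownian motion with covariance matrix $\Gamma$.

The matrix of [9] is $Cov=W^{-1/2}\Gamma W^{-1/2}$. Denote its maximum eigenvalue by $\Lambda_{\max}$. Condition A holds with $\Gamma=W$ for simple randomization and with $\Gamma=0$ for stratified permuted blocks. For minimization we use the following lemma. Part (a) is a functional form of results in [10, 11] that allows empty strata.

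**Lemma 1.** (a) Minimization satisfies Condition A, and $\mathrm{var}(D_N)/N\to\Gamma$. Moreover, $\Gamma f=0$ if and only if $f$ is additive.

(b) For two independent binary factors, with strata ordered as $00,10,01,11$,
$$
\Gamma=\gamma ee',\qquad e=(1,-1,-1,1)',\qquad \gamma\ge(1-p)^2w_{00}w_{11}.
$$

The entry times $0\le R_1\le\dots\le R_N\le A$ are treated as fixed. We assume $\max_i|R_i-R(i/N)|\to0$ for a continuous nondecreasing function $R$ with $R(0)=0$. The case $A=0$ gives all patients the same follow-up. The looks take place at times $0<t_1<\dots<t_K$. Patient $i$ has potential follow-up $c_{ik}=(t_k-R_i)^+$ at look $k$, and we write $c_k(s)=(t_k-R(s))^+$.

Let $T_i$ be the failure time and $C_i\le\infty$ the time of loss to follow-up. Put $X_i=\min(T_i,C_i)$ and $\delta_i=1(T_i\le C_i)$. We assume throughout:

- The triples $(Z_i,T_i,C_i)$ are independent and identically distributed. Given all the strata, the assignments are independent of all the $(T_i,C_i)$.
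- Given $Z=z$, the times $T$ and $C$ are independent, and $T$ has a hazard $\lambda_z$ that is bounded on $[0,t_K]$.
- With $y_z(u)=P(X\ge u\mid Z=z)$ and $y=\sum_zw_zy_z$, we have $y(t_K)>0$.

The pooled hazard is $\bar\lambda=\sum_zw_zy_z\lambda_z/y$, with cumulative hazard $\bar H$. The log-rank residual of a patient followed for time $c$ is
$$
O(c)=\delta\,1(X\le c)-\bar H(X\wedge c).
$$
Its stratum means form the vector $m(c)$ with entries
$$
m_z(c)=E\{O(c)\mid Z=z\}=\int_0^cy_z(u)\{\lambda_z(u)-\bar\lambda(u)\}\,du. \tag{2}
$$
For common follow-up $c$, the vector $\tilde G$ of [9] is $W^{1/2}m(c)/2$. Finally, put
$$
v(c)=P(\delta=1,X\le c),\qquad V_k=\int_0^1v(c_k(s))\,ds .
$$
We assume $0<V_1<\dots<V_K$.

### 2.2. Methods

Let $\hat O_{ik}$ be $O_i(c_{ik})$ with $\bar H$ replaced by the pooled Nelson-Aalen estimator at look $k$. Then
$$
U_k=N^{-1/2}\sum_i\epsilon_i\hat O_{ik}
$$
is twice the usual normalized log-rank numerator. Let $\hat V_k$ be the number of events at look $k$ divided by $N$. The next theorem extends the decomposition of Ye and Shao [8] to several looks.

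**Theorem 1.** Under Condition A, $\hat V_k\to V_k$ in probability and $(U_1,\dots,U_K)\to N(0,\Omega)$ in distribution, where
$$
\Omega_{kl}=\Psi_{kl}+\int_0^1m(c_k(s))'\,\Gamma\,m(c_l(s))\,ds=V_{k\wedge l}-B_{kl}, \tag{3}
$$
$$
\Psi_{kl}=\int_0^1E\,\mathrm{cov}\{O(c_k(s)),O(c_l(s))\mid Z\}\,ds,
$$
$$
B_{kl}=\int_0^1m(c_k(s))'(W-\Gamma)\,m(c_l(s))\,ds .
$$

The log-rank statistic is $T_{L,k}=U_k/\hat V_k^{1/2}$; the usual variance estimator is asymptotically equivalent to $\hat V_k$. The robust statistic is $T_{RL,k}=U_k/\hat\Omega_{kk}^{1/2}$, where $\hat\Omega_{kk}$ is any consistent estimator of $\Omega_{kk}>0$. With common follow-up, this is the statistic of [8, 9]. Section 4 gives an estimator for general entry times. The robust statistics have the limiting correlation matrix
$$
\rho_{kl}=\Omega_{kl}/(\Omega_{kk}\Omega_{ll})^{1/2}.
$$

A *boundary* is a vector $b$ of finite positive numbers. The study rejects if the statistic exceeds $b_k$ at some look $k$. The limiting Type I error of the monitored robust test is
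$$
\alpha(\rho)=P(\xi_k>b_k\text{ for some }k),\qquad \xi\sim N(0,\rho).
$$
A boundary is *calibrated* to information fractions $0<\tau_1<\dots<\tau_K=1$ if $\alpha(\rho^0)$ equals the nominal level $\alpha_0<1/2$, where $\rho^0_{kl}=(\tau_k/\tau_l)^{1/2}$ for $k\le l$. There are three natural choices of fractions:

- the event fractions $V_k/V_K$;
- the variance fractions $\Omega_{kk}/\Omega_{KK}$;
- the Wald fractions, which are proportional to $V_k^2/\Omega_{kk}$.

For the uncorrected test, the eigenvalue condition of [9] remains sufficient under monitoring.

**Corollary 1.** If Condition A holds, $\Lambda_{\max}\le1$, and the boundary is calibrated to the event fractions, then the limiting Type I error of the monitored test $T_L$ is at most $\alpha_0$.

The Gaussian comparison behind this corollary is not ours. It follows from Ehrhard's inequality [19], and Fogarty [20] studies it for one-sided inference.

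## 3. Correlation between the looks with stratified randomization and with minimization

Independent increments would mean $\Omega_{kl}=\Omega_{kk}$ for $k<l$. In the following settings the equality always fails in the same direction.

**Theorem 2.** Suppose that $C$ is independent of $(Z,T)$ and that $\lambda_z(u)=\lambda_0(u)e^{g(z)}$, with $\lambda_0>0$ and $g$ nonconstant. Then
$$
\Omega_{kl}<\Omega_{kk}\qquad\text{for all }k<l
$$
in each of the following cases:

(a) Condition A holds with $\Gamma=0$.

(b) Minimization is used, and $g$ depends on only one of the factors.

(c) Minimization is used with two binary factors and equally prevalent strata, $g$ is additive, and $\Lambda_{\max}\le2$.

(d) Minimization is used with any factors and prevalences, and $g=\kappa g_0$ with $g_0$ additive and $\kappa>0$ sufficiently small.

In case (d), if $\lambda_0$ is nonincreasing, then also $\rho_{kl}<(V_k/V_l)^{1/2}$ for all $k<l$.

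The design in (c) is that of the first simulation study in [9]. The simulated values of $\Lambda_{\max}$ reported there are 0.94 for $p=0.9$ and about 1.07 for $p=0.6$.

**Corollary 2.** In cases (a)-(d), if $K\ge2$ and the $\Omega_{kk}$ are increasing, every boundary calibrated to the variance fractions has $\alpha(\rho)>\alpha_0$. In case (d) with nonincreasing $\lambda_0$, so does every boundary calibrated to the event fractions.

We now ask how large the departure can be. For the rest of this section, assume that enrollment is shorter than the gaps between the looks:
$$
A<t_k-t_{k-1},\qquad k=1,\dots,K,\qquad t_0=0. \tag{4}
$$
By a *Cox population* we mean one with no loss to follow-up and hazards $\lambda_0(u)e^{g(z)}$, with $\lambda_0\ge0$ and $g$ additive.

In the populations constructed below, $\lambda_0$ vanishes on the intervals $(t_k-A,t_k)$. At each look, the numerator and the residuals are therefore those of a study with common follow-up. In particular, the robust test of [9] is asymptotically exact at every single look.

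**Proposition 1.** If $\Gamma=0$ and there is no loss to follow-up, then $\rho_{kl}\ge0$ for all $k,l$, and
$$
\alpha(\rho)\le1-\prod_k\Phi(b_k). \tag{5}
$$
For any fractions $\tau$, the bound is approached by Cox populations with a single prognostic factor whose event, variance and Wald fractions all tend to $\tau$. The same populations give the same limit under minimization.

Thus stratified randomization can make the looks nearly independent, but without loss to follow-up it cannot make them negatively correlated. Minimization can, even in its smallest design.

**Theorem 3.** Let $K=2$, $p\in(1/2,1)$ and $\varepsilon>0$. There is a Cox population with two independent binary factors such that, under minimization with bias $p$,
$$
\rho_{12}<-1+\varepsilon .
$$

The mechanism is as follows. Since the margins are balanced, the four within-stratum imbalances are approximately $x,-x,-x,x$ for a single random $x$. The events seen at the first look come from the stratum with both risk factors, so the numerator is about $x$. By the second look, the two strata with one risk factor have also failed, and the numerator is about $x-x-x=-x$.

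Longer alternating patterns give our main result.

**Theorem 4.** Let $p\in(1/2,1)$, $\varepsilon>0$ and $0<\tau_1<\dots<\tau_K=1$. Let $\Sigma$ be any non-negative definite $K\times K$ matrix with positive diagonal. There are a Cox population with two factors and a constant $c>0$ such that, under minimization with bias $p$,
$$
|c\,\Omega_{kl}-\Sigma_{kl}|<\varepsilon,\qquad |V_k/V_K-\tau_k|<\varepsilon\qquad\text{for all }k,l .
$$

The factors in this construction are dependent, and some combinations of levels are empty.

We may choose $\Sigma_{kk}=\tau_k$. The three kinds of fractions then nearly agree, as they do under simple randomization, while the correlation matrix is arbitrary. Since $\alpha(\rho)$ is continuous in $\rho$, we obtain the worst case.

**Corollary 3.** Fix $p$, $\tau$, $\varepsilon$ and a boundary. Consider the two-factor Cox populations whose event, variance and Wald fractions are all within $\varepsilon$ of $\tau$. The supremum over these populations of the limiting Type I error of the monitored robust test under minimization is
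$$
\max\{\alpha(\rho):\rho\text{ is a correlation matrix}\}.
$$
This maximum lies between the right side of (5) and the Bonferroni bound $\sum_k\{1-\Phi(b_k)\}$. For $K=2$ it equals the Bonferroni bound.

With five equally spaced looks and a nominal one-sided level of 0.025, the right side of (5) is 0.036 for the O'Brien-Fleming boundary and 0.039 for the Pocock boundary. For the Pocock boundary with ten looks it is 0.052. These values use the constants tabulated in [6].

## 4. Robust tests for monitored studies and examples

Valid monitoring requires the off-diagonal terms of $\Omega$. Divide the patients, in order of entry, into $J$ consecutive groups $P_j$ whose sizes $N_j$ differ by at most 1. Patients not yet enrolled have $\hat O_{ik}=0$. Let $\hat W$ and $\hat\Gamma$ be consistent for $W$ and $\Gamma$; for minimization with no empty strata, $\hat\Gamma$ can be taken from [11]. Define
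$$
\hat m_{jk}(z)=\frac1{N_j\hat w_z}\sum_{i\in P_j}1(Z_i=z)\hat O_{ik},
$$
$$
\hat\Omega_{kl}=\hat V_{k\wedge l}-\sum_{j=1}^J\frac{N_j}N\,\hat m_{jk}'(\hat W-\hat\Gamma)\,\hat m_{jl}. \tag{6}
$$

Following Slud and Wei [16], choose positive numbers $a_1,\dots,a_K$ with sum $\alpha_0$. At look $k$, choose the critical value so that the probability of a first crossing at that look is $a_k$ under the normal law with the correlations given by (6).

**Theorem 5.** Suppose Condition A holds, $J\to\infty$ and $J/N\to0$. Then $\hat\Omega\to\Omega$ in probability. If $m(c_k(s))$ does not depend on $s$ for any $k$, then $J=1$ suffices. If $\Omega$ is nonsingular, the monitored robust test with these critical values has limiting Type I error $\alpha_0$.

The estimator can also be used with the orthogonalization methods of [17, 18].

Table 1 illustrates (3) for two binary factors with equally prevalent strata, common follow-up and no loss to follow-up. Here $\Gamma=\Lambda_{\max}ee'/16$ under minimization, and we use the simulated value $\Lambda_{\max}=0.94$ from [9].

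The first row uses the hazard ratios of Case 2 in [9]. The looks occur when the cumulative hazard of the lowest-risk stratum is 0.06 and 0.4, and (2) is evaluated by numerical integration.

The second row is the limit of the populations used for Theorem 3, taken with equal prevalences. With $\ell_1=\log(4/3)$ and $\ell_2=\log4$, it has
$$
e'm(t_1)/4=\ell_1,\qquad e'm(t_2)/4=(3\ell_1-\ell_2)/2,
$$
$$
\Psi_{11}=\Psi_{12}=\tfrac14-3\ell_1^2,\qquad\Psi_{22}\approx0.0491 .
$$

**Table 1.** Limiting correlation between the robust statistics at two looks.

| Hazard ratios of the factors | $V_1$, $V_2$ | Simple randomization | Stratified blocks | Minimization, $p=0.9$ |
|---|---|---|---|---|
| 10 and 5 | 0.43, 0.79 | 0.74 | 0.57 | 0.49 |
| Equal and tending to infinity | 0.25, 0.75 | 0.58 | 0.19 | −0.73 |

Under the eigenvalue condition, the departure is small when the variance correction is small. If $\Lambda_{\max}\le1$, then $B$ is non-negative definite. Let $r_k=B_{kk}/V_k$ be the share of the variance removed at look $k$. The Cauchy-Schwarz inequality gives, for $k<l$,
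$$
\left|\rho_{kl}\sqrt{(1-r_k)(1-r_l)}-\sqrt{V_k/V_l}\right|\le\sqrt{r_kr_l}. \tag{7}
$$

## Discussion

Correcting the variance of the log-rank test at each look does not produce a valid sequential test. The uncorrected test can be monitored in the usual way under the eigenvalue condition of [9]. The corrected test has an inflated Type I error in the ordinary Cox settings of Corollary 2. Under minimization, its variances and event counts place no restriction on the correlation matrix when they are known only as fractions of their final values. This mechanism does not affect the fully stratified log-rank test, whose residuals have mean zero in every stratum.

The populations that approach the worst case have very large hazard ratios, and all our results are asymptotic. With moderate prognostic effects and few looks the inflation will be much smaller, and (3) and (7) allow it to be assessed at the design stage. We have not studied the finite-sample behavior of (6), event-driven looks, or score tests with covariates. It also remains open which correlation matrices can be approached for $K\ge3$ when the factors are required to be independent.

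## Appendix

### Proof of Lemma 1

(a) The chain $\Delta_n$ is irreducible on the lattice generated by the $\phi(z)$, because each step $\pm\phi(z)$ has probability at least $(1-p)w_z$. As in [10], (1) gives
$$
E(|\Delta_{n+1}|^2-|\Delta_n|^2\mid\Delta_n=x)=M-2(2p-1)\sum_zw_z|x'\phi(z)| .
$$
The sum is a norm on the span of the $\phi(z)$, so the right side is at most $M-c_0|x|$ for some $c_0>0$.

Since $|x_1|-|x|\le(|x_1|^2-|x|^2)/(2|x|)$, the drift of $|\Delta_n|$ is at most $-c_0/4$ outside a finite set. The steps are bounded, so $e^{a|x|}$ satisfies a geometric drift inequality outside that set for small $a>0$. Hence the return time $\sigma$ to 0 has an exponential moment [21, Chapter 15].

Successive excursions from 0 are independent and identically distributed. The increment $Y$ of $D_n$ over an excursion satisfies $|Y|\le\sigma$, and it has mean zero by the symmetry between the arms. The largest of the first $N+1$ excursion lengths is $o(N^{1/2})$ in $L^2$. Donsker's theorem and the renewal law of large numbers therefore give Condition A with $\Gamma=E(YY')/E\sigma$. Wald's identity, applied at the first return after time $N$, gives $\mathrm{var}(D_N)/N\to\Gamma$.

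The vector $Y$ belongs to the set $\mathcal K$ of integer vectors $x$ with $\sum_zx_z\phi(z)=0$. Conversely, each $x\in\mathcal K$ is the increment along some path from 0 to 0 that has positive probability. It is therefore a sum of possible values of $Y$. Thus $\Gamma f=0$ if and only if $f$ is orthogonal to $\mathcal K$, that is, if and only if $f$ is additive.

(b) The additive functions are those orthogonal to $e$. Hence $\Gamma=\gamma ee'$, where $\gamma=\lim\mathrm{var}\{D_N(11)\}/N$.

Condition on $\Delta_0,\Delta_2,\Delta_4,\dots,\Delta_{2n}$. By the Markov property, the two-step increments of $D(11)$ are then independent. So $\mathrm{var}\{D_{2n}(11)\}$ is at least the sum of their expected conditional variances.

From any state, all four margins increase by 1 in two steps in exactly two ways. Treatment 1 is given either to patients from strata 00 and 11, or to patients from strata 10 and 01. Call the probabilities of these events $P_1$ and $P_2$. Independence of the factors gives $w_{00}w_{11}=w_{10}w_{01}$, so both are at least $2(1-p)^2w_{00}w_{11}$.

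The increment of $D(11)$ is 1 in the first event and 0 in the second. This transition therefore contributes
$$
\frac{P_1P_2}{P_1+P_2}\ge(1-p)^2w_{00}w_{11}
$$
to the expected conditional variance. The transition in which all margins decrease by 1 contributes at least the same bound. Dividing the total by the two steps proves (b). ∎

### Proof of Theorem 1

*Linearization.* Fix $k$. For $0<u\le t_k$ put
$$
Y_i(u)=1(X_i\wedge c_{ik}\ge u),\qquad\mathcal N_i(u)=\delta_i1(X_i\le u\wedge c_{ik}).
$$
Let $\bar Y=\sum_iY_i$, $\bar{\mathcal N}=\sum_i\mathcal N_i$ and $q=\sum_i\epsilon_iY_i/\bar Y$, with $0/0=0$. Then
$$
\sum_i\epsilon_i\{O_i(c_{ik})-\hat O_{ik}\}=\int q\,(d\bar{\mathcal N}-\bar Y\bar\lambda\,du)=\int q\,d\mathcal M+\int qS\,du, \tag{A1}
$$
where
$$
d\mathcal M=d\bar{\mathcal N}-\sum_iY_i\lambda_{Z_i}\,du,\qquad S=\sum_iY_i(\lambda_{Z_i}-\bar\lambda).
$$

The process $\mathcal M$ is a martingale, and $q$ is predictable, in the follow-up time filtration that contains all strata and assignments at time 0. Also, $S(u)$ is a sum of independent bounded terms with mean zero. Hence, for a constant $c_1$,
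$$
N^{-1}E\Big(\int q\,d\mathcal M\Big)^2\le c_1\int Eq^2\,du,\qquad N^{-1/2}E\Big|\int qS\,du\Big|\le c_1\int(Eq^2)^{1/2}du .
$$

Fix $u<t_k$. With probability tending to 1, $\bar Y(u)/N$ is bounded away from zero. Given the strata and assignments, $\sum_i\epsilon_iY_i(u)$ has variance at most $N$ and mean $\sum_zy_z(u)D_n(z)$, where $n=\#\{i:c_{ik}\ge u\}$. This mean is $O_P(N^{1/2})$ by Condition A. So $q(u)\to0$ in probability.

Since $|q|\le1$, dominated convergence shows that (A1) is $o_P(N^{1/2})$. Also $\hat V_k\to V_k$ by the law of large numbers. Four times the usual variance estimator differs from $\hat V_k$ by $N^{-1}\int q^2\,d\bar{\mathcal N}=o_P(1)$.

*Joint limit.* We now have $U_k=U_k^{(1)}+U_k^{(2)}+o_P(1)$, where
$$
U_k^{(1)}=N^{-1/2}\sum_i\epsilon_i\{O_i(c_{ik})-m_{Z_i}(c_{ik})\},\qquad U_k^{(2)}=N^{-1/2}\sum_i\epsilon_im_{Z_i}(c_{ik}).
$$

Given the strata and assignments, $U^{(1)}$ is a normalized sum of independent, centered, bounded vectors. Its conditional covariance tends to $\Psi$ in probability. Its conditional characteristic function therefore tends in probability to that of $N(0,\Psi)$.

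The vector $U^{(2)}$ is a function of the conditioning variables. Each $m_z$ is Lipschitz, and $c_{ik}$ is monotone in $i$. So the step functions $s\mapsto m_z(c_{\lceil Ns\rceil,k})$ have uniformly bounded variation and converge uniformly to $m_z(c_k(s))$. Summation by parts and the extended continuous mapping theorem show that $U^{(2)}$ converges to the vector of Wiener integrals of $m(c_k(s))$ against the Brownian motion in Condition A.

Combining the two limits gives the first expression in (3). For the second, note that $O(c)$ is a martingale in the filtration of a patient's own follow-up, without the stratum. Thus $E\{O(c)O(c')\}=v(c\wedge c')$, and
$$
E\,\mathrm{cov}\{O(c),O(c')\mid Z\}=v(c\wedge c')-m(c)'Wm(c').\qquad∎
$$

### Proof of Corollary 1

Since $\Lambda_{\max}\le1$, the matrix $B$ is non-negative definite. Take independent $\xi\sim N(0,\Omega)$ and $\zeta\sim N(0,B)$, and put $\mathcal A=\{x:x_k\le b_kV_k^{1/2}\text{ for all }k\}$. By (3) and the calibration, $P(\xi+\zeta\in\mathcal A)=1-\alpha_0$.

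The claim is trivial if $\Omega=0$. Otherwise, $h(x)=\Phi^{-1}\{P(\xi+x\in\mathcal A)\}$ is finite near 0, and it is concave by Ehrhard's inequality for convex sets [19]. Thus $h(x)\le h(0)+a'x$ for some vector $a$, and
$$
1-\alpha_0\le E\,\Phi\{h(0)+a'\zeta\}=\Phi\{h(0)/(1+a'Ba)^{1/2}\}.
$$
As $\alpha_0<1/2$, it follows that $h(0)\ge\Phi^{-1}(1-\alpha_0)$. ∎

### Proof of Theorem 2

Put $\tilde m=W^{-1}(W-\Gamma)m$. By (3), for $k<l$,
$$
\Omega_{kk}-\Omega_{kl}=\int_0^1\tilde m(c_k(s))'W\{m(c_l(s))-m(c_k(s))\}\,ds .
$$
By (2), for $c<c'$,
$$
\tilde m(c)'W\{m(c')-m(c)\}=\int_c^{c'}\frac1{2y}\sum_{z,z'}w_zw_{z'}y_zy_{z'}\{\tilde m_z(c)-\tilde m_{z'}(c)\}(\lambda_z-\lambda_{z'})\,du. \tag{A2}
$$
It is therefore enough to show, for $c>0$, that $\tilde m(c)$ is ordered in the same way as $g$, strictly for at least one pair of strata.

For fixed $C$, the residual $O(c)$ is a nonincreasing function of $T$, and it is strictly decreasing on $[0,c\wedge C]$. The law of $C$ is the same in all strata, and a larger $g(z)$ makes $T$ stochastically smaller. Hence $m_z(c)$ is a strictly increasing function of $g(z)$.

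In case (a), $\tilde m=m$. In case (b), $m$ depends on only one factor, so again $\tilde m=m$ by Lemma 1.

In case (c), label the factors and levels so that $g_{00}\le g_{10}\le g_{01}\le g_{11}$. With $\nu=\Lambda_{\max}$ we have $\tilde m=m-\nu(e'm/4)e$. Therefore
$$
\begin{aligned}
\tilde m_{10}-\tilde m_{00}&=(1-\nu/2)(m_{10}-m_{00})+(\nu/2)(m_{11}-m_{01}),\\
\tilde m_{01}-\tilde m_{10}&=m_{01}-m_{10},\\
\tilde m_{11}-\tilde m_{01}&=(1-\nu/2)(m_{11}-m_{01})+(\nu/2)(m_{10}-m_{00}).
\end{aligned}
$$
All three differences are non-negative when $\nu\le2$. Their sum is $m_{11}-m_{00}>0$.

In case (d), let $v_0$ be the function $v$ at $\kappa=0$, and put $v_k(s)=v_0(c_k(s))$. Expanding (2) gives, uniformly in $c$,
$$
m_z(c)=\kappa v_0(c)\{g_0(z)-Eg_0(Z)\}+O(\kappa^2).
$$
The leading term is additive, so by Lemma 1
$$
B_{kl}=\kappa^2\,\mathrm{var}\{g_0(Z)\}\int v_kv_l\,ds+O(\kappa^3).
$$
Since $\int v_k(v_l-v_k)\,ds>0$, we obtain $B_{kl}>B_{kk}$ for small $\kappa$, which is the first claim.

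Next, $\log\rho_{kl}-\frac12\log(V_k/V_l)$ equals
$$
-\frac{\kappa^2\,\mathrm{var}\{g_0(Z)\}}2\left[\frac{\int v_k(v_l-v_k)}{\int v_k}+\left(\frac{\int v_kv_l}{\int v_k}-\frac{\int v_l^2}{\int v_l}\right)\right]+O(\kappa^3).
$$
If $\lambda_0$ is nonincreasing, then $v_0$ is concave and hence log-concave. Both $v_k/v_l$ and $v_l$ are then nonincreasing in $s$ on $\{v_l>0\}$. Chebyshev's association inequality, under the measure proportional to $v_l\,ds$, shows that the term in parentheses is non-negative. The other term in the brackets is positive. ∎

### Proof of Corollary 2

By Theorem 2, every off-diagonal entry of $\rho$ is strictly below that of the nonsingular matrix $\rho^0$ used for calibration. For a nonsingular correlation matrix, Plackett's identity [22] gives $\partial P(\xi\le b)/\partial\rho_{kl}$ as a product. One factor is the density of $(\xi_k,\xi_l)$ at $(b_k,b_l)$. The other is the conditional probability that the remaining coordinates lie below their bounds. Both are positive. Integrating along the segment from $\rho$ to $\rho^0$ gives $\alpha(\rho)>\alpha(\rho^0)$. ∎

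### A family of populations

The next three proofs use one construction. Assume (4) and no loss to follow-up. For $\theta>1$, let $H_0(0)=0$, let $H_0=\theta^k$ on $[t_k-A,t_k]$, and interpolate linearly in between.

Let $d$ be a function on the strata with integer or half-integer values. Give stratum $z$ the cumulative hazard $\theta^{1/2-d(z)}H_0$. This is a Cox population whenever $d$ is additive. The matrix $\Gamma$ does not depend on $\theta$.

Since the hazards vanish on $(t_k-A,t_k)$, formula (3) becomes
$$
\Omega_{kl}=\Psi_{kl}+m(t_k)'\Gamma m(t_l). \tag{A3}
$$
As $\theta\to\infty$, the probability $P(T\le t_k\mid Z=z)=1-\exp\{-\theta^{k+1/2-d(z)}\}$ tends to
$$
\pi_k(z)=\begin{cases}1,&d(z)\le k,\\1-e^{-1},&d(z)=k+1/2,\\0,&d(z)\ge k+1.\end{cases}
$$

**Lemma 2.** Let $\mu$ be the total prevalence of the strata with $d(z)<K+1$, and suppose $0<\mu\le1/2$. Up to errors that vanish as $\theta\to\infty$:

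(i) $V_k=\sum_zw_z\pi_k(z)$ and $|m_z(t_k)-\pi_k(z)|\le2\mu$.

(ii) $\Psi_{kl}=1(k=l)\,e^{-1}(1-e^{-1})\sum_{z:\,d(z)=k+1/2}w_z+O(\mu^2)$.

(iii) If $d$ is integer-valued, then $|\Psi_{kl}|\le\mu^3$.

*Proof.* For large $\theta$ we have $\bar H(t_K)=-\log P(T>t_K)<2\mu$. Thus $O(t_k)=1(T\le t_k)-\bar H(T\wedge t_k)$ is within $2\mu$ of the indicator $1(T\le t_k)$. This proves (i).

In a stratum with $\pi_k(z)=0$, the bounded variable $O(t_k)$ equals a constant with probability tending to 1. So only strata of total prevalence $\mu$ contribute to $\Psi$. In each of them, the covariances of the residuals differ from those of the indicators by $O(\mu)$. In the limit, at most one of the $K$ indicators is nondegenerate. This proves (ii).

If $d$ is integer-valued and $d(z)\le k$, then $O(t_k)\in[1-2\mu,1]$ with probability tending to 1. Its conditional variance is therefore at most $\mu^2+o(1)$. Hence $\Psi_{kk}\le\mu^3+o(1)$, and the Cauchy-Schwarz inequality gives (iii). ∎

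### Proof of Proposition 1

Without loss to follow-up, $O(c)$ and $O(c')$ are both nonincreasing functions of $T$. Their covariance given $Z$ is therefore non-negative, and $\Omega_{kl}=\Psi_{kl}\ge0$. Slepian's inequality [23] gives (5).

For sharpness, let $d$ depend on one factor with $2K+1$ levels, and let $\eta>0$ be small. For each $k$, take one level with $d=k+1/2$ and prevalence $\eta\tau_k$. For each $k$, also take one level with $d=k$. Choose the prevalences of these levels so that $\sum_zw_z\pi_k(z)=\eta F\tau_k$; they are positive if the constant $F$ is large. The last level has $d=K+1$ and the remaining prevalence.

Then $\mu=O(\eta)$. Under both procedures $\Gamma m=0$, so $\Omega=\Psi$. Let $\theta\to\infty$ and then $\eta\to0$. By Lemma 2, $V_k/\eta\to F\tau_k$ and $\Omega/\eta\to e^{-1}(1-e^{-1})\,\mathrm{diag}(\tau_k)$. ∎

### Proof of Theorem 3

Let the factors $z_1,z_2\in\{0,1\}$ be independent, each equal to 1 with probability $\eta$. Put $d(z)=3-z_1-z_2$. Then $\mu\le2\eta$, $e'\pi_1=1$ and $e'\pi_2=-1$.

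For each small $\eta$, choose $\theta$ large enough. Lemma 2 then gives
$$
e'm(t_1)=1+O(\eta),\qquad e'm(t_2)=-1+O(\eta),\qquad\Psi=O(\eta^3).
$$
By Lemma 1(b), $\Gamma=\gamma ee'$ with $\gamma\ge(1-p)^2\eta^2(1-\eta)^2$. So $\Psi/\gamma=O(\eta)$, and (A3) yields
$$
\frac{\Omega}{\gamma}=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+O(\eta).\qquad∎
$$

### Proof of Theorem 4

*Integer approximation.* Round a large multiple of $\Sigma^{1/2}$ to obtain integers $n_{rk}$, $1\le r,k\le K$, and a number $Q>0$ with
$$
\Big|Q^{-2}\sum_rn_{rk}n_{rl}-\Sigma_{kl}\Big|<\varepsilon/2\qquad\text{for all }k,l. \tag{A4}
$$
Put $n_{r0}=0$. Choose an integer $L\ge2$ with $L>\sum_k|n_{rk}-n_{r,k-1}|$ for every $r$.

*The strata.* The population consists of components that share no level of either factor.

For each $r=1,\dots,K$ there is a *cycle*. It has $L$ levels of each factor, indexed by $j$ modulo $L$, and the $2L$ strata $(j,j)$ and $(j,j+1)$. Each of these strata has prevalence $\eta/(2L)$. Let $e_r$ equal $1$ on the strata $(j,j)$ of this cycle, $-1$ on its strata $(j,j+1)$, and 0 elsewhere. Vectors on the cycle with zero margins are multiples of $e_r$. So a function $f$ on the cycle is additive if and only if $e_r'f=0$.

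There are also $K+1$ *isolated* strata, each with its own level of both factors.

*The hazards.* In cycle $r$, for each $k$, set $d=k$ on $|n_{rk}-n_{r,k-1}|$ previously unused strata at which $e_r$ has the sign of $n_{rk}-n_{r,k-1}$. By the choice of $L$, at least one stratum of each sign remains. We can therefore give the remaining strata integer values $d>K$ such that $e_r'd=0$. By construction,
$$
e_r'\pi_k=n_{rk}. \tag{A5}
$$

The $k$-th isolated stratum has $d=k$. For $k\le K$, choose its prevalence so that the set $\{d=k\}$ has total prevalence $\eta F(\tau_k-\tau_{k-1})$, where $\tau_0=0$. These prevalences are positive for a large constant $F$ that does not depend on $\eta$. The last isolated stratum takes the remaining prevalence.

The function $d$ is additive on each component, and the components share no levels. Hence $d$ is additive and we have a Cox population. Also $\mu=\eta F$, and $V_k/V_K\to\tau_k$ as $\theta\to\infty$ by Lemma 2(i).

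*The imbalances.* By (1), an assignment depends only on earlier patients from the same component. Given the sequence of components to which the patients belong, the components therefore evolve as independent minimization procedures with mean zero imbalances.

By Lemma 1(a), an isolated stratum contributes nothing to $\Gamma$. A single cycle run on its own has limiting covariance $\gamma_Le_re_r'$, where $\gamma_L>0$ depends only on $L$ and $p$. In the full study, each cycle receives a binomial number of patients with mean $N\eta$. Therefore
$$
\Gamma=\eta\gamma_L\sum_re_re_r'. \tag{A6}
$$

*Conclusion.* Keep $L$, $F$ and the $n_{rk}$ fixed. For each small $\eta$, choose $\theta$ large enough. Lemma 2 and (A5) give $e_r'm(t_k)=n_{rk}+O(\eta)$ and $\Psi=O(\eta^3)$. By (A3) and (A6),
$$
\frac{\Omega_{kl}}{\eta\gamma_L}=\sum_rn_{rk}n_{rl}+O(\eta).
$$
Together with (A4), this proves the theorem with $c=(\eta\gamma_LQ^2)^{-1}$ and $\eta$ small. ∎

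### Proof of Theorem 5

Use the notation from the proof of Theorem 1. In the follow-up time filtration that contains neither strata nor assignments, $\mathcal N_i$ has intensity $Y_i\bar\lambda$. Since
$$
O_i(c_{ik})-\hat O_{ik}=\int(Y_i/\bar Y)(d\bar{\mathcal N}-\bar Y\bar\lambda\,du),
$$
the martingale isometry gives
$$
\sum_iE\{O_i(c_{ik})-\hat O_{ik}\}^2=E\int1(\bar Y>0)\bar\lambda\,du\le\bar H(t_k).
$$

Let $m^*_{jk}$ be $\hat m_{jk}$ computed with the true residuals and prevalences. By this bound, the Cauchy-Schwarz inequality and the consistency of $\hat W$,
$$
\sum_j(N_j/N)|\hat m_{jk}-m^*_{jk}|^2\to0\quad\text{in probability}.
$$
The vector $m^*_{jk}$ has variance $O(J/N)$, and its mean is the average of $m(c_{ik})$ over $P_j$.

Consider the step function that equals $\hat m_{jk}$ on the $j$-th of consecutive intervals of lengths $N_j/N$. By uniform continuity, its $L^2[0,1]$ distance from $m(c_k(s))$ tends to zero in probability. This also holds for $J=1$ when $m(c_k(s))$ is constant in $s$. So the sum in (6) tends to $B_{kl}$, and $\hat\Omega\to\Omega$.

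At a nonsingular correlation matrix, each critical value is the unique solution of a continuous, strictly monotone equation. It is therefore a continuous function of the matrix. The estimated critical values converge to those for $\rho$, and Theorem 1 gives the limiting level $\sum_ka_k=\alpha_0$. ∎
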